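\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DoF}{\mathrm{DoF}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{$K/2$ Degrees-of-Freedom in Vector Gaussian Interference Channels: The Etkin--Ordentlich Conjecture, an Exact Criterion, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-user Gaussian interference channel whose gains are constant invertible matrices has at most $K/2$ degrees-of-freedom per dimension. For $K\ge3$, Etkin and Ordentlich proved that real scalar channels with rational gains miss this bound, and they conjectured a similar loss for complex and vector channels with enough users. We prove the conjecture in the following form: outside a proper algebraic set, every rational channel misses the bound if $K\ge4$, and already if $K=3$ when the gain matrices are diagonal. Both thresholds are sharp.

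We also determine exactly which channels attain $K/2$, for arbitrary real entries, provided that $K=3$ or that the normalized cross gains are completely reducible. The criterion is a finite linear program. It covers every parallel channel and every complex scalar channel with non-zero gains, where it becomes an explicit majority rule. For rational gains, under the same proviso, $K/2$ is attained only if a linear scheme over finitely many channel uses attains it. Some proviso is unavoidable: for each $K\ge4$, no algorithm decides whether a channel with integer gain matrices of unrestricted size attains $K/2$.
\end{abstract}

\section{Introduction}

In a $K$-user vector Gaussian interference channel (GIFC), each of $K$ transmitters sends a sequence of vectors in $\R^M$ to its own receiver. Every receiver sees a fixed linear combination of all the transmitted vectors in Gaussian noise. The model includes channels with several antennas, parallel channels and complex channels. A basic question is when every user can keep, at high power, one half of the rate it would have alone. This is the most that a fully connected channel allows~\cite{HN,CJ}, and it corresponds to $K/2$ degrees-of-freedom per dimension.

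Interference alignment~\cite{CJ} attains this value for almost all constant gains, both in the scalar case~\cite{MGMK} and with several antennas~\cite{GMK}. Such statements do not tell us whether a given channel attains it, and Etkin and Ordentlich~\cite{EO} discovered that the answer depends on arithmetic. A real scalar channel with rational cross gains and irrational algebraic direct gains has $K/2$ degrees-of-freedom. For $K\ge3$, one whose gains are all non-zero rationals has strictly fewer.

The scalar theory has since been developed considerably. Wu, Shamai and Verd\'u~\cite{WSV} expressed the degrees-of-freedom through information dimension and strengthened both theorems of~\cite{EO}. Stotz and B\"olcskei~\cite{SB2} obtained an explicit sufficient condition for $K/2$ from Hochman's theorem on self-similar measures~\cite{Hoc}. The work closest to ours is that of G\"ul, Stotz, Jafar, B\"olcskei and Shamai~\cite{Gul}. Their condition says that, after scaling, no direct gain is a rational function of the cross gains. They prove that it is sufficient for every scalar channel and necessary outside an unspecified null set.

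Less is known in the vector case. The information dimension formula extends to it~\cite{SB1}, but is an optimization over input distributions. The scalar answers do not carry over, since some parallel and complex channels with integer gains do attain $K/2$~\cite{CJ,CJW}. Etkin and Ordentlich ended their paper with the conjecture that, once such special cases are excluded, rational gains cause a loss in every fixed real or complex dimension if $K$ is large enough. They also left open the characterization of rational vector and complex channels. In this paper we prove their conjecture and address the characterization at the value $K/2$, for rational and irrational gains alike.

Let $H_{ji}$ be the real $M\times M$ gain matrix from transmitter $i$ to receiver $j$. At each time, receiver $j$ observes $\sum_i H_{ji}x_i+z_j$, where $z_j$ is standard Gaussian noise, independent over time. Codewords have average power at most $P$. Writing $C(H,P)$ for the sum capacity, we put
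\[
\DoF(H)=\limsup_{P\to\infty}\frac{C(H,P)}{(M/2)\log P}.
\]
A complex channel of dimension $L$ is regarded as a real one with $M=2L$. \emph{Throughout, $K\ge3$ and the channel is fully connected, meaning that every $H_{ji}$ is invertible.} Changes of basis at the terminals preserve $\DoF(H)$ and bring the channel to the \emph{normal form}
\begin{equation}\label{eq:normal}
H_{1i}=H_{i1}=I\quad(i\ge2),\qquad H_{23}=I
\end{equation}
(Lemma~\ref{lem:normal}). The terms \emph{cross gains}, for $H_{ji}$ with $i\ne j$, and \emph{direct gains}, for $G_j=H_{jj}$, will always refer to this form. The cross gains are \emph{completely reducible} if $\R^M$ is a direct sum of minimal non-zero subspaces invariant under all of them. This holds, for example, if they are diagonal (real or complex), or orthogonal, or have no non-trivial common invariant subspace.

Our criterion is stated in terms of a ring generated by the cross gains. For a real $M\times M$ matrix $a$, let $\pi(a)$ be the projection onto the range of $a^M$ along the kernel of $a^M$. Call a ring of such matrices \emph{closed} if, together with $a$, it contains $\pi(a)$, and also $a^{-1}$ when this exists. Let $B$ be the smallest closed ring containing the cross gains. For $M=1$ it is the field that they generate.

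Suppose that $K=3$ or that the cross gains are completely reducible. Then $B$ is a finite product of rings, each of which is either a simple algebra of finite dimension over its center, or $\Q[t]/(f^\nu)$ with $f$ irreducible (Lemma~\ref{lem:structure}). A \emph{mode} is a non-zero quotient ring $S$ of one of these factors. There are finitely many modes, and each has finite dimension over a central subfield $k$. Let $N_S\subseteq\R^M$ be the subspace annihilated by the kernel of $B\to S$, so that $S$ acts on $N_S$. For a subspace $W\subseteq\R^M$ define
\[
\cU_{S,j}(W)=\{(b,b')\in S^2:\ (b+G_jb')N_S\subseteq W\},\qquad
\kappa_{S,j}(W)=\frac{\dim_k\cU_{S,j}(W)}{\dim_k S}.
\]
The set $\cU_{S,j}(W)$ is a right $S$-module, hence a $k$-vector space, and the ratio does not depend on the choice of $k$.

\begin{theorem}\label{thm:criterion}
Suppose that $K=3$ or that the cross gains are completely reducible. Then $\DoF(H)=K/2$ if and only if there are numbers $\alpha_S\ge0$, one for each mode, such that
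\begin{equation}\label{eq:LP}
\sum_S\alpha_S=\frac M2,\qquad
\sum_S\alpha_S\,\kappa_{S,j}(W)\le\dim W
\quad\text{for all $j$ and all subspaces $W\subseteq\R^M$.}
\end{equation}
\end{theorem}

The entries of $H$ may be any real numbers, and no null set is excluded. Since $\kappa_{S,j}$ takes finitely many values, (\ref{eq:LP}) is a finite linear program. One may think of $\alpha_S$ as the amount of information that each user sends in mode $S$. The inequalities say that no subspace at any receiver is asked to hold more than its dimension.

For parallel channels the program can be solved by hand. Suppose that all gain matrices are $L\times L$ and diagonal, real or complex. Let $\lambda_s$ be the list of cross gains of the $s$-th subchannel, and let $g_{j,s}$ be its direct gains. Put $s$ and $s'$ in the same \emph{class} if $\lambda_s$ and $\lambda_{s'}$ satisfy the same polynomial equations over $\Q$.

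\begin{theorem}\label{thm:parallel}
A real or complex parallel channel has $\DoF(H)=K/2$ if and only if the following holds. For every user $j$, every class $C$, and every rational function $\varphi$ over $\Q$ whose denominator does not vanish on that class, the equation $g_{j,s}=\varphi(\lambda_s)$ holds for at most half of the subchannels $s\in C$.
\end{theorem}

The next theorem is the conjecture of~\cite{EO}, with the special cases confined to the zero set of a polynomial. A complex number is called rational, or an integer, if its real and imaginary parts are.

\begin{theorem}\label{thm:conj}
Fix $L$, and consider channels whose gain matrices belong to one of four families: real diagonal, complex diagonal, all real, or all complex $L\times L$ matrices. Let $K\ge3$ for the diagonal families and $K\ge4$ for the other two. There is a non-zero polynomial $\Delta$ in the real and imaginary parts of the entries such that every rational channel in the family with $\Delta(H)\ne0$ has $\DoF(H)<K/2$. If its entries, before normalization, are integers of absolute value at most $h\ge2$, then
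\[
\DoF(H)\le\frac K2-\frac{c(K,L)}{\log h},\qquad c(K,L)>0.
\]
For the two non-diagonal families with $K=3$ and $L\ge2$, in contrast, $\DoF(H)=3/2$ outside the zero set of a non-zero polynomial.
\end{theorem}

Thus the number of users needed does not grow with the dimension. The last assertion is essentially the three-user result of~\cite{CJ}, and is included to show that four users are needed. Three are needed in every family, because time sharing attains $K/2$ for two users.

\begin{corollary}\label{cor:disc}
On each family, for $K$ as in the first part of Theorem~\ref{thm:conj}, the function $\DoF$ is discontinuous at every rational channel with $\Delta(H)\neq0$.
\end{corollary}

Our last two theorems concern the special cases themselves. A \emph{finite linear scheme} is a subspace $V\subseteq\Q^{M\times n}$, for some $n\ge1$, that is invariant under the cross gains and satisfies $V\oplus G_jV=\Q^{M\times n}$ for all $j$. Signaling in the real span of $V$ and zero-forcing the interference then gives the sum rate $(KM/4)\log P-O(1)$.

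\begin{theorem}\label{thm:linear}
Let $H$ be rational, and suppose that $K=3$ or that the cross gains are completely reducible. Then $\DoF(H)=K/2$ if and only if $H$ has a finite linear scheme. For such channels the property is decidable.
\end{theorem}

\begin{theorem}\label{thm:undec}
Fix $K\ge4$. No algorithm, given $M$ and invertible integer $M\times M$ matrices $H_{ji}$, decides whether $\DoF(H)=K/2$.
\end{theorem}

So the hypothesis of Theorems~\ref{thm:criterion} and~\ref{thm:linear} cannot be removed by any effective criterion. Theorem~\ref{thm:undec} should be distinguished from the recent result~\cite{Unc} that the capacity of scalar Gaussian interference channels is uncomputable. Here the number of users is four, or any larger fixed number, and the question is whether a known high-power bound is attained.

Section~\ref{sec:notation} fixes notation and describes the ring $B$. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two directions of Theorem~\ref{thm:criterion}, and each opens with an outline of its argument. Section~\ref{sec:parallel} proves Theorem~\ref{thm:parallel} and gives examples. Section~\ref{sec:rational} treats rational gains, and Section~\ref{sec:conclusion} lists what remains open.

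\section{Notation and definitions}\label{sec:notation}

Codes and capacity regions are as in~\cite{EO}, with vector symbols. A codeword of length $n$ is an $M\times n$ matrix of squared Frobenius norm at most $nP$, and gains act on it from the left. We write $\Ent$ for Shannon entropy and $\lfloor U\rfloor$ for the entrywise integer part. Logarithms are binary. The $\Q$-algebra generated by the cross gains is denoted by $A$. It contains $I$, and $A\subseteq B$.

\begin{lemma}[Normal form]\label{lem:normal}
Replacing $H_{ji}$ by $\Lambda_jH_{ji}\Gamma_i$, with $\Lambda_j$ and $\Gamma_i$ invertible, does not change $\DoF(H)$. Such a replacement achieves~(\ref{eq:normal}).
\end{lemma}

\begin{proof}
The replacement can be undone at the terminals at the cost of constant factors in the power and the noise covariance, as in~\cite[Lemma~1]{EO}. For~(\ref{eq:normal}), choose in turn $\Lambda_1=I$, $\Gamma_i=H_{1i}^{-1}$ for $i\ge2$, $\Lambda_2=(H_{23}\Gamma_3)^{-1}$, $\Gamma_1=(\Lambda_2H_{21})^{-1}$, and $\Lambda_j=(H_{j1}\Gamma_1)^{-1}$ for $j\ge3$.
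\end{proof}

This normalization preserves rationality and each of the families in Theorem~\ref{thm:conj}.

We use the following theorem of Posner and Rowen~\cite{Row}. \emph{Let $R$ be a prime ring satisfying a polynomial identity. Then every non-zero ideal of $R$ contains a non-zero central element, and inverting the non-zero central elements turns $R$ into a simple algebra of finite dimension over its center.} Recall that $R$ is prime if $xRy=0$ implies $x=0$ or $y=0$, and that every ring of real $M\times M$ matrices satisfies a polynomial identity.

\begin{lemma}\label{lem:structure}
If the cross gains are completely reducible, $B$ is a finite product of simple algebras, each of finite dimension over its center. If $K=3$, $B$ is a finite product of rings $\Q[t]/(f^\nu)$, with $f$ irreducible, and at most one copy of $\Q(t)$.
\end{lemma}

\begin{proof}
A ring of matrices that is a finite product of finite-dimensional algebras over fields is closed. Indeed, for each element $a$, Fitting's lemma gives an idempotent $e$ of the ring, commuting with $a$, such that $ae+(I-e)$ is a unit of the ring and $a(I-e)$ is nilpotent. Then $e=\pi(a)$, and $e=I$ if $a$ is an invertible matrix. It therefore suffices to find a product of the stated kind between $A$ and $B$.

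Let $K=3$. The only cross gain that can differ from $I$ is $T=H_{32}$. For each monic irreducible $f\in\Q[t]$ with $f(T)$ singular, $e_f=I-\pi(f(T))\in B$ is the spectral projection of $T$ for the roots of $f$, and $e_f\Q[T]\cong\Q[t]/(f^\nu)$ for some $\nu$. Put $e_0=I-\sum_f e_f$. On the range of $e_0$ all eigenvalues of $T$ are transcendental, so $e_0q(T)+(I-e_0)$ is invertible for every non-zero $q\in\Q[t]$. Hence $e_0B$ contains a copy of $\Q(t)$ if $e_0\ne0$. This gives the required product.

Now let the cross gains be completely reducible. The real span of $A$ is then a product of simple real algebras $\mathcal A_s$. Let $\mathfrak p_c$ run over the distinct kernels of the maps $A\to\mathcal A_s$. The image of $A$ spans $\mathcal A_s$. It is therefore prime, and its non-zero central elements are central and invertible in $\mathcal A_s$. Let $B_c$ be the simple algebra obtained from $A/\mathfrak p_c$ by the Posner--Rowen theorem. It embeds diagonally in the product of the $\mathcal A_s$ with kernel $\mathfrak p_c$. Thus $\prod_cB_c$ is a ring of matrices containing $A$.

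If $\mathfrak p_c\not\subseteq\mathfrak p_{c'}$, some $a\in\mathfrak p_c$ is non-zero and central modulo $\mathfrak p_{c'}$. Then $\pi(a)\in B$ is $0$ in $B_c$ and $1$ in $B_{c'}$, and $I-\pi(a)$ has the opposite values. For any two distinct kernels this applies in at least one order. Multiplying such elements shows that $B$ contains the identity $e_c$ of each $B_c$. Finally, if $z\in A$ is non-zero and central modulo $\mathfrak p_c$, then $B$ contains the inverse of $e_cz+(I-e_c)$. Hence $B_c\subseteq B$.
\end{proof}

In both cases, the kernel of $B\to S$ is generated by one central element $z_S$ for each mode $S$, and $N_S=\ker z_S$.

\section{Vector GIFCs with exactly $K/2$ degrees-of-freedom}\label{sec:ach}

Here we show that~(\ref{eq:LP}) is sufficient. Each transmitter sends a sum of many terms $bv$. The direction $v\in N_S$ is common to all users, and the digit $b$ is taken from a fixed finite subset of $S$. That subset grows very little when it is multiplied by the cross gains and added to itself, so the interference aligns. Sets of this kind come from real interference alignment~\cite{MGMK}, and we select them by the pigeonhole argument of~\cite{SB2}.

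To separate the received points we choose the directions at random, and let their number grow with the power while the digit sets stay fixed. A union bound, in the spirit of the projection theorems of fractal geometry~\cite{Kau}, then succeeds under precisely the inequalities~(\ref{eq:LP}). No Diophantine approximation theorem is needed.

\begin{lemma}\label{lem:digits}
Let $\Theta$ be a finite subset of a field $k$ containing $0$ and $1$, let $s\ge1$, and let $\eta>0$. There are finite sets $F\subseteq F'\subseteq k$ with $0,1\in F$ and $\log|F'|\le(1+\eta)\log|F|$, such that every sum of $s$ elements of $\Theta F$ lies in $F'$.
\end{lemma}

\begin{proof}
Let $F_0=\{0,1\}$, and let $F_{d+1}\supseteq F_d$ consist of the sums of $s$ elements of $\Theta F_d$. An element of $F_d$ is a sum of at most $s^d$ monomials of degree $d$ in $\Theta$. Hence $\log|F_d|\le(d+1)^{|\Theta|}\log(s^d+1)$. This bound is polynomial in $d$, so $\log|F_{d+1}|\le(1+\eta)\log|F_d|$ for some $d$.
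\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:criterion}]
Fix $0<\eta<1$. For each mode choose a basis, identifying $S$ with $k^{m_S}$. Let $\Theta$ consist of $0$, $1$, the entries of the matrices of left multiplication by the cross gains on $S$, and the negatives of all these. Lemma~\ref{lem:digits}, with $s=2Km_S$, gives sets $F_S\subseteq F'_S$. Define $\delta$ by $\sqrt P=\delta^{-1-2\eta}$, and put
\[
n_S=\left\lfloor\frac{(1-\eta)\,\alpha_S\log(1/\delta)}{m_S\log|F'_S|}\right\rfloor .
\]
Constants below do not depend on $\delta$.

Let $v_{S,l}$, for $1\le l\le n_S$, be independent standard Gaussian vectors in $N_S$. Before scaling, transmitter $i$ sends $\sum_{S,l}b_{i,S,l}\,v_{S,l}$, with digits $b_{i,S,l}\in F_S^{m_S}$. The difference between two noiseless outputs at receiver $j$ has the form
\begin{equation}\label{eq:diff}
\sum_{S,l}(b_{S,l}+G_jb'_{S,l})\,v_{S,l},\qquad b_{S,l},\,b'_{S,l}\in(F'_S)^{m_S},
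\end{equation}
where $b'_{S,l}$ is the difference between the two digits of user $j$. We claim that, with probability $1-O(\delta^\eta)$, every expression~(\ref{eq:diff}) whose coefficients are not all zero has norm at least $\delta$.

Associate with a tuple of coefficients the subspace $W=\sum_{S,l}(b_{S,l}+G_jb'_{S,l})N_S$. The maps $b+G_jb':N_S\to\R^M$ that can occur form a finite set independent of $\delta$. So $W$ ranges over a fixed finite collection. The vector~(\ref{eq:diff}) is Gaussian and lies in $W$. Its covariance dominates the one obtained by keeping a single term for each distinct map that occurs. The latter is one of finitely many matrices, and its range is $W$. Hence~(\ref{eq:diff}) has norm less than $\delta$ with probability $O(\delta^{\dim W})$.

Each pair $(b_{S,l},b'_{S,l})$ lies in $\cU_{S,j}(W)$. This $k$-subspace projects injectively onto some $m_S\kappa_{S,j}(W)$ of its coordinates. The number of tuples associated with $W$ is therefore at most
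\[
\prod_S|F'_S|^{m_Sn_S\kappa_{S,j}(W)}
\le\delta^{-(1-\eta)\sum_S\alpha_S\kappa_{S,j}(W)}
\le\delta^{-(1-\eta)\dim W}.
\]
In particular, only the zero tuple has $W=0$. Summing over $j$ and over $W\ne0$ proves the claim.

By Markov's inequality we can fix directions that satisfy the claim and also $\sum\|v_{S,l}\|=O(\log(1/\delta))$. Scale all signals by $\delta^{-1-\eta}$. For small $\delta$ they have norm at most $\sqrt P$, and noiseless outputs at receiver $j$ that correspond to different digits of user $j$ are at least $\delta^{-\eta}$ apart. Receiver $j$ thus recovers its digits from one channel use with error probability tending to zero. For independent uniform digits, Fano's inequality gives
\[
I(x_j;y_j)\ge(1-o(1))\sum_Sn_Sm_S\log|F_S|
\ge\left(\frac{1-\eta}{(1+\eta)(1+2\eta)}-o(1)\right)\frac M4\log P .
\]
Random coding, with interference treated as noise, achieves these rates simultaneously. Letting $\eta\to0$ gives $\DoF(H)\ge K/2$. The reverse inequality is known, and is also contained in Lemma~\ref{lem:near} below.
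\end{proof}

\section{Necessity of the criterion}\label{sec:conv}

We first attach a dimension to every linear function of the codewords of a sequence of optimal codes. If $K/2$ is attained, then adding an independent codeword multiplied by a cross gain does not increase the dimension of a codeword. The matrices with this property form a closed ring, which therefore contains $B$. This step is a matrix version of the arguments in~\cite{WSV,Gul}, and uses the entropy inequalities of~\cite{KV,Ruz,Tao}.

It follows that the dimension behaves like a rank on matrices over $B$. Such a rank is a weighted sum of the ordinary ranks in the modes, and the weights turn out to satisfy~(\ref{eq:LP}). Subsections~\ref{sec:info} and~\ref{sec:main} apply to every fully connected channel.

\subsection{Supporting information theoretic results}\label{sec:info}

By Fano's inequality there is a sequence of powers $P\to\infty$, block lengths $n$, and independent random codewords $X_1,\dots,X_K$, with outputs $Y_j$, such that
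\begin{equation}\label{eq:fano}
\sum_jI(X_j;Y_j)\ge\big(M\cdot\DoF(H)-o(1)\big)\frac n2\log P .
\end{equation}
A \emph{signal} is obtained by stacking finitely many independent copies of the $X_i$ and multiplying on the left by a real matrix that is fixed along the sequence. For a signal $U$ let
\[
D(U)=\lim\frac{\Ent(\lfloor U\rfloor)}{(n/2)\log P},
\]
where the limit is taken along one fixed non-principal ultrafilter. Define $D(U,V)$ by stacking, and put $D(U|V)=D(U,V)-D(V)$ and $J(U;V)=D(U)-D(U|V)$. These quantities obey the Shannon inequalities, and $D$ is additive over independent signals.

Write $\Phi_j=\sum_{i\ne j}H_{ji}X_i$ for the interference at receiver $j$, and put
\[
\Psi_j=G_jX_j+\Phi_j,\qquad r_j=J(X_j;\Psi_j).
\]

\begin{lemma}\label{lem:D}
A signal $U$ with $p$ rows has $D(U)\le p$, and $D(\Lambda U|U)=0$ for every real matrix $\Lambda$. Moreover $r_j=D(\Psi_j)-D(\Phi_j)$, and $\sum_jr_j\ge M\cdot\DoF(H)$.
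\end{lemma}

\begin{proof}
A ball of radius $O(\sqrt{nP})$ in $\R^{pn}$ contains $(O(P))^{pn/2}$ integer points, which gives the first assertion. Each entry of $\lfloor\Lambda U\rfloor$ is within a constant of the corresponding entry of $\Lambda\lfloor U\rfloor$, which gives the second. It follows that $D(\Psi_j|X_j)=D(\Phi_j)$.

Let $Z$ be standard Gaussian noise. Then $I(U;U+Z\mid\lfloor U\rfloor)=O(n)$, because $U-\lfloor U\rfloor$ has bounded entries. Also $\Ent(\lfloor U\rfloor\mid U+Z)\le\Ent(\lfloor U\rfloor-\lfloor U+Z\rfloor)=O(n)$. Hence $I(U;U+Z)=\Ent(\lfloor U\rfloor)+O(n)$. Now use $I(X_j;Y_j)=I(\Psi_j;\Psi_j+Z)-I(\Phi_j;\Phi_j+Z)$ in~(\ref{eq:fano}).
\end{proof}

For signals $U$ and $V$ of the same size, taken to be independent, define
\[
d(U,V)=D(U+V)-D(V)=J(U;U+V).
\]
This is symmetric when $D(U)=D(V)$. By data processing, $d(\Lambda U,\Lambda V)\le d(U,V)$. For independent $U,V,V'$ we have
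\begin{equation}\label{eq:replace}
D(U+V')\le D(U+V+V')\le D(V+V')+d(U,V),
\end{equation}
since $J(U;U+V+V')\le J(U;U+V)$. In particular $d(U,V')\le d(U,V)+d(V,V')$.

Put $X=X_1$, and let $X'$ and $X''$ be independent copies of it. For a real $M\times M$ matrix $a$, let $\gamma(a)=d(aX,X)$.

\begin{lemma}\label{lem:cost}
For all real $M\times M$ matrices $a$ and $b$,
\begin{gather*}
\gamma(ab)\le\gamma(a)+\gamma(b),\qquad
\gamma(a+b)\le\gamma(a)+\gamma(b)+\gamma(I),\\
\gamma(-I)\le2\gamma(I),\qquad
\gamma(\pi(a))\le2M\gamma(a).
\end{gather*}
If $a$ is invertible, $\gamma(a^{-1})=\gamma(a)$.
\end{lemma}

\begin{proof}
For products, $d(abX,X)\le d(abX,aX)+d(aX,X)\le\gamma(b)+\gamma(a)$. For inverses, $d(a^{-1}X,X)=d(X,aX)=d(aX,X)$. For sums,
\begin{align*}
D((a+b)X+X')&\le D(X'+X'')+J(X;\,aX+X'+bX+X'')\\
&\le D(X'+X'')+J(X;\,aX+X',\,bX+X'')\\
&\le D(X'+X'')+D(aX+X')+D(bX+X'')-2D(X),
\end{align*}
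and the last line is $D(X)+\gamma(I)+\gamma(a)+\gamma(b)$. For $-I$, use
\[
D(X-X')+D(X'')\le D(X+X'',X'+X'')\le2D(X)+2\gamma(I).
\]
Finally, let $z=a^M$, and let $\Lambda$ invert $z$ on its range and vanish on its kernel. Then $\Lambda z=\pi(a)$ and $\Lambda z^2=z$, so $D(zX)=D(z^2X)$. Therefore
\[
d(\pi(a)X,zX)\le d(zX,z^2X)=d(z^2X,zX)\le\gamma(z).
\]
The triangle inequality gives $\gamma(\pi(a))\le2\gamma(z)\le2M\gamma(a)$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $\epsilon=M(K/2-\DoF(H))$. Then $\epsilon\ge0$ and, with constants depending only on $K$,
\[
D(X)=\frac M2+O(\epsilon),\qquad
\gamma(H_{ji})=O(\epsilon)\ \ (i\ne j),\qquad
D(X+G_jX')=M-O(\epsilon).
\]
In particular, $\gamma(I)=O(\epsilon)$ and $\gamma(G_j)\ge M/2-O(\epsilon)$.
\end{lemma}

\begin{proof}
For $i\ne j$,
\begin{equation}\label{eq:chain}
r_i+r_j\le D(X_i)+r_j\le D(\Phi_j)+r_j=D(\Psi_j)\le M .
\end{equation}
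The sum of $M-r_i-r_j$ over ordered pairs is at most $2(K-1)\epsilon$. So $\epsilon\ge0$, and every inequality in~(\ref{eq:chain}) is tight to within $O(\epsilon)$. Since $K\ge3$, each of $r_i$, $D(X_i)$ and $D(\Phi_i)$ equals $M/2+O(\epsilon)$.

For distinct $i,i',j$ it follows that
\[
d(H_{ji}X_i,H_{ji'}X_{i'})\le D(\Phi_j)-D(X_{i'})=O(\epsilon).
\]
By~(\ref{eq:normal}), receiver $1$ relates the $X_i$ with $i\ge2$ to one another, and receiver $2$ relates $X_1$ to $X_3$. The triangle inequality gives $d(X_i,X_{i'})=O(\epsilon)$ for all $i$ and $i'$, equal or not. Thus $\gamma(I)=O(\epsilon)$. For distinct $i,j\ge2$,
\[
\gamma(H_{ji})\le d(X,X_i)+d(H_{ji}X_i,H_{j1}X_1)=O(\epsilon).
\]
Lastly, choose $i\ne j$ with $H_{ji}=I$. Data processing gives $r_j\le D(G_jX_j+X_i)-D(X_i)$, so $D(G_jX_j+X_i)\ge M-O(\epsilon)$. Now replace $X_i$ by $X$ and $X_j$ by $X'$, using~(\ref{eq:replace}).
\end{proof}

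\subsection{Supporting results on rank functions}

A \emph{rank function} on $B$ is a non-negative function $\rho$ on rectangular matrices over $B$ such that
\[
\rho(ab)\le\min\{\rho(a),\rho(b)\},\qquad
\rho\begin{pmatrix}a&0\\c&b\end{pmatrix}\ge\rho(a)+\rho(b),
\]
with equality in the second relation when $c=0$. Up to normalization, these are the Sylvester matrix rank functions of ring theory. For a mode $S$ and a matrix $a$ with $q$ columns, put $\rho_S(a)=\dim_k(aS^q)/\dim_kS$. The following classification is known (see~\cite{JL}), and we include its short proof.

\begin{lemma}\label{lem:rank}
Let $B$ be as in Lemma~\ref{lem:structure}. Every rank function on $B$ equals $\sum_S\alpha_S\rho_S$ for some $\alpha_S\ge0$.
\end{lemma}

\begin{proof}
Call two matrices equivalent if each is obtained from the other by multiplying on the left and on the right by matrices over $B$. Equivalent matrices have the same rank. If $e_1,e_2,\dots$ are the identities of the factors of $B$, then $a$ is equivalent to $\diag(e_1a,e_2a,\dots)$. So each factor can be treated separately.

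Over a simple factor $S$, all submodules are direct summands. Two matrices are therefore equivalent when their column modules are isomorphic. Thus $\rho(a)$ is an additive function of the module $aS^q$. There is only one simple module, so $\rho$ is a multiple of $\rho_S$.

Over $\Q[t]/(f^\nu)$, the Smith normal form shows that $\rho$ is determined by the numbers $u_l=\rho(f^l)$, which vanish for $l\ge\nu$. The matrix
$\left(\begin{smallmatrix}f^i&0\\f^{i-1}&f^i\end{smallmatrix}\right)$
has Smith form $\diag(f^{i-1},f^{i+1})$. Hence
\[
\alpha_i=i\,(u_{i-1}-2u_i+u_{i+1})\ge0\qquad(1\le i\le\nu).
\]
The mode $S_i=\Q[t]/(f^i)$ has $\rho_{S_i}(f^l)=\max\{i-l,0\}/i$. Summation by parts gives $\sum_i\alpha_i\rho_{S_i}(f^l)=u_l$.
\end{proof}

\subsection{Main lemma}\label{sec:main}

Let $\bX_q$ denote $q$ independent copies of $X$, stacked. A $p\times q$ matrix over $B$ is also a real $pM\times qM$ matrix, so it can be applied to $\bX_q$.

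\begin{lemma}\label{lem:main}
Suppose that $\DoF(H)=K/2$.
\begin{enumerate}
\item[(i)] The formula $\rho(a)=D(a\bX_q)$ defines a rank function on $B$, with $\rho(I)=M/2$.
\item[(ii)] Let $\Lambda$ be a real matrix with $D(\Lambda\bX_p)=D(\bX_p)$. Then $D(a\bX_q\mid\Lambda a\bX_q)=0$ for every $p\times q$ matrix $a$ over $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:cost} and~\ref{lem:near} with $\epsilon=0$, the matrices with $\gamma=0$ form a closed ring containing the cross gains. So $\gamma$ vanishes on $B$.

Let $a$ be a $p\times q$ matrix over $B$, put $U=a\bX_q$, and let $\bX'_p$ be independent of $U$. Each of the $p$ block rows of $U+\bX'_p$ is a copy of $X$ plus independent terms of the form $bX'$ with $b\in B$. By the second inequality in~(\ref{eq:replace}), adding these terms one at a time leaves the dimension equal to $D(X)$. Subadditivity over the block rows gives
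\begin{equation}\label{eq:absorb}
D(U+\bX'_p)=D(\bX'_p),\qquad\text{that is,}\qquad d(U,\bX_p)=0 .
\end{equation}

For (i), let $b$ be a matrix over $B$ with $p$ columns. Then $\rho(ba)\le\rho(a)$ by Lemma~\ref{lem:D}. Also $d(bU,b\bX_p)=0$ by~(\ref{eq:absorb}), so $\rho(ba)\le D(bU+b\bX'_p)=\rho(b)$. For block matrices, with $\bX$ and $\bX'$ independent,
\[
D(a\bX,\;c\bX+b\bX')\ge D(a\bX)+D(c\bX+b\bX'\mid\bX)=\rho(a)+\rho(b).
\]
Equality holds if $c=0$.

For (ii), we have $D(\Lambda(U+\bX'_p))\ge D(\Lambda\bX'_p)=D(\bX'_p)=D(U+\bX'_p)$. Hence
\[
D\big(U+\bX'_p\mid\Lambda(U+\bX'_p)\big)=0 .
\]
Conditioning further on $\bX'_p$, which is independent of $U$, gives $D(U\mid\Lambda U)=0$.
\end{proof}

\subsection{Proof of necessity in Theorem~\ref{thm:criterion}}

Suppose that $\DoF(H)=K/2$. By Lemma~\ref{lem:rank}, the rank function of Lemma~\ref{lem:main} is $\sum_S\alpha_S\rho_S$ with $\alpha_S\ge0$. Evaluating at $I$ gives $\sum_S\alpha_S=M/2$.

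Fix $j$ and $W$, and put $\Lambda=(I\ \ G_j)$. By Lemma~\ref{lem:near}, $D(\Lambda\bX_2)=M=D(\bX_2)$. For each mode $S$, lift a finite spanning set of $\cU_{S,j}(W)$ to $B^2$. Take all the resulting vectors as the columns of a $2\times q$ matrix $a$. Let $c$ be the diagonal $q\times q$ matrix that has $z_S$ in each position coming from $S$.

As a real matrix, $c$ has as its kernel a direct sum of the spaces $N_S$. So $\Lambda a(\ker c)\subseteq W$. It follows that $\Lambda a\bX_q$ is a linear function of $c\bX_q$ and at most $\dim W$ further rows. By Lemmas~\ref{lem:main}(ii) and~\ref{lem:D},
\[
\rho\begin{pmatrix}a\\c\end{pmatrix}-\rho(c)
=D(a\bX_q\mid c\bX_q)=D(\Lambda a\bX_q\mid c\bX_q)\le\dim W .
\]
On the other hand, for each mode,
\[
\rho_S\begin{pmatrix}a\\c\end{pmatrix}-\rho_S(c)
=\frac{\dim_k\{ax:\ x\in S^q,\ cx=0\}}{\dim_kS}\ge\kappa_{S,j}(W).
\]
The inequality holds because every $x$ supported on the positions coming from $S$ satisfies $cx=0$. Multiplying by $\alpha_S$ and summing gives~(\ref{eq:LP}). \qed

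\section{Parallel and complex GIFCs, with examples}\label{sec:parallel}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Diagonal cross gains are completely reducible. In the proof of Lemma~\ref{lem:structure}, the ideals $\mathfrak p_c$ are the kernels of evaluation at the lists $\lambda_s$. So there is one mode for each class $C$. It is a field isomorphic to $\Q(\lambda_s)$ for any $s\in C$, and $N_C$ is the span of the subchannels in $C$. Each $G_j$ preserves $N_C$, so $\kappa_{C,j}(W)\in\{0,1,2\}$ depends only on $W\cap N_C$.

Taking $W=N_C$ in~(\ref{eq:LP}) gives $2\alpha_C\le\dim N_C$. The condition $\sum_C\alpha_C=M/2$ then forces equality. Thus~(\ref{eq:LP}) is feasible if and only if
\[
\tfrac12\,\kappa_{C,j}(W)\dim N_C\le\dim W\qquad\text{for all $C$, $j$ and $W\subseteq N_C$.}
\]
If $\cU_{C,j}(W)$ contains a pair $(b,0)$ with $b\ne0$, as it does when $\kappa_{C,j}(W)=2$, then $W=N_C$ and the inequality holds. What remains is the requirement that $(G_j-\varphi)N_C$ have dimension at least $\frac12\dim N_C$ for every element $\varphi$ of the field. That space is spanned by the subchannels $s\in C$ with $g_{j,s}\ne\varphi(\lambda_s)$.
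\end{proof}

For $L=1$, Theorem~\ref{thm:parallel} says that a real or complex scalar channel attains $K/2$ exactly when no direct gain lies in the field generated by the cross gains. This is the condition of~\cite{Gul}, without an exceptional set in the fully connected case. In particular, a complex scalar channel with rational gains attains $K/2$ if and only if, in normal form, all cross gains are real and no direct gain is real.

For $L=2$, consider the three-user channel with subchannels
\[
\begin{pmatrix}g_s&1&1\\1&g_s&1\\1&\lambda_s&g_s\end{pmatrix},\qquad g_s=\lambda_s+s,\quad s=1,2,
\]
where all gains are non-zero. Neither subchannel attains $3/2$ alone. Together they attain $3/2$ exactly when $\lambda_1$ and $\lambda_2$ have the same minimal polynomial or are both transcendental. So the pairs $(\sqrt2,-\sqrt2)$ and $(\pi,e)$ succeed, while $(\sqrt2,\sqrt3)$ and $(\pi,2)$ fail.

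For a non-diagonal example, suppose that the cross gains are rational and generate all rational $M\times M$ matrices, and let the $G_j$ be real. There is one mode $S$, with $\alpha_S=M/2$. The module $\cU_{S,j}(W)$ consists of the rational $2M\times M$ matrices whose columns are mapped into $W$ by $(I\ \ G_j)$. Hence $K/2$ is attained if and only if
\[
\dim\,(I\ \ G_j)U\ge\tfrac12\dim U
\]
for every $j$ and every subspace $U\subseteq\R^{2M}$ spanned by rational vectors. For $M=1$ this says that the direct gains are irrational, which recovers both theorems of~\cite{EO}. For larger $M$ it is the kind of rank condition that appears in Schmidt's extension of Roth's theorem~\cite{Sch}, although here the entries of $G_j$ need not be algebraic.

\section{Degrees-of-freedom for rational $H$}\label{sec:rational}

For rational gains, $A$ has finite dimension over $\Q$, so $B=A$. Theorem~\ref{thm:conj} holds because $A$ usually contains the direct gains. Theorem~\ref{thm:linear} follows by reading~(\ref{eq:LP}) as the condition for a space of matrices to have full noncommutative rank. For Theorem~\ref{thm:undec} we choose direct gains that force the codebook to be the graph of a linear map, and cross gains that impose prescribed equations on that map.

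\subsection{Proof of Theorem~\ref{thm:conj} and Corollary~\ref{cor:disc}}

Let $\mathcal M$ be the $\Q$-algebra of rational matrices in the given family. The spans of the words of length at most $l$ in the cross gains increase strictly with $l$ until they equal $A$. So words of length at most $M^2$ span $A$.

There is a channel with $A=\mathcal M$. Indeed, $\diag(1,\dots,L)$ generates the rational real diagonal matrices, and $\diag(1+\sqrt{-1},\dots,L+\sqrt{-1})$ generates the rational complex ones. Adjoining the cyclic shift gives the full matrix algebras. The normal form leaves $K^2-3K+1$ cross gains free, which is one for $K=3$ and at least five for $K\ge4$.

Choose words of length at most $M^2$ that form a basis of $\mathcal M$ for this channel. The determinant of their coordinates is a non-zero rational function of the entries before normalization, and it is defined at every fully connected channel. Let $\Delta$ be its numerator.

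Suppose that $H$ is rational and $\Delta(H)\ne0$. After clearing denominators, its entries are integers of absolute value at most some $h\ge2$. By Cramer's rule, $G_1$ is a linear combination of the chosen words, with rational coefficients whose numerators and denominators are at most $h^{O(1)}$. Here constants depend on $K$ and $L$.

Lemma~\ref{lem:cost} and binary expansion give $\gamma(qI)=O(\gamma(I)\log(2|q|))$ for every non-zero integer $q$, as in the bounds for dilates in~\cite{Buk,WSV}. The same bound holds for $q^{-1}I$. Lemmas~\ref{lem:cost} and~\ref{lem:near} now yield
\[
\frac M2-O(\epsilon)\le\gamma(G_1)=O(\epsilon\log h).
\]
So $\epsilon$ is at least a positive constant divided by $\log h$, as asserted.

For $K=3$, put $T=H_{32}$, and signal over two channel uses in $V=\{(v,Tv):v\in\R^M\}$. This space is invariant under $T$, and $V\cap G_jV=0$ when $G_jT-TG_j$ is invertible. So $\DoF(H)=3/2$ if $\prod_j\det(G_jT-TG_j)\ne0$. For $L\ge2$, this product is non-zero when $T=\diag(1,\dots,L)$ and each $G_j$ is the cyclic shift. This proves the theorem.

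For the corollary, note that the field generated by the cross gains of a scalar channel is countable. So Theorem~\ref{thm:parallel} shows that almost every real or complex scalar channel attains the bound. Treating subchannels separately, or antennas as separate users, extends this to almost every channel in each family. The channels with $\DoF(H)=K/2$ are therefore dense. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

We use the following characterization of full noncommutative rank~\cite{FR,IQS}. \emph{Let $\mathcal L$ be a linear space of maps between two $\Q$-vector spaces of the same finite dimension. Suppose that, for every subspace $U$, the span $\mathcal L(U)$ of its images has dimension at least $\dim U$. Then, for some $t$, there is an invertible $t\times t$ block matrix with blocks in $\mathcal L$.} The same then holds for every multiple of $t$.

A finite linear scheme attains $K/2$. Conversely, assume~(\ref{eq:LP}), which we shall need only for rational subspaces $W$. The program has rational coefficients, so we may take the $\alpha_S$ rational. Choose $n\ge1$ so that all $n_S=\alpha_Sn/\dim_\Q S$ are integers. The module $V_0=\bigoplus_SS^{n_S}$ then has dimension $Mn/2$ over $\Q$.

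Let $v=(v_{S,l})$, where $v_{S,l}$ is a rational $M\times n$ matrix with columns in $N_S$. The map $\phi_v(b)=\sum b_{S,l}v_{S,l}$ from $V_0$ to $\Q^{M\times n}$ is $A$-linear. Let $\mathcal L_j$ be the space of all maps
\[
V_0^2\to\Q^{M\times n},\qquad (b,b')\mapsto\phi_v(b)+G_j\phi_v(b').
\]
For a subspace $U\subseteq V_0^2$, let $W$ be the sum of the spaces $(b_{S,l}+G_jb'_{S,l})N_S$ over all $S$, $l$ and $(b,b')\in U$. This is a rational subspace, and $\mathcal L_j(U)$ consists of all rational matrices with columns in $W$. Also $U\subseteq\bigoplus_S\cU_{S,j}(W)^{n_S}$. Hence
\[
\dim U\le n\sum_S\alpha_S\kappa_{S,j}(W)\le n\dim W=\dim\mathcal L_j(U).
\]

Passing to $t\times t$ block matrices amounts to replacing $n$ by $tn$. So for a suitable $n$, each $\mathcal L_j$ contains an invertible map. The product of the $K$ determinants is then a non-zero polynomial in $v$. At a rational point where it does not vanish, $V=\phi_v(V_0)$ is a finite linear scheme.

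To decide the property, first compute the modes by factoring polynomials in the center of $A$. Then run two enumerations in parallel. One looks for a finite linear scheme. The other looks for finitely many rational subspaces $W$ whose inequalities make~(\ref{eq:LP}) infeasible. By what we have proved, exactly one of them stops. \qed

\subsection{Proof of Theorem~\ref{thm:undec}}

Let $M=2m$, write vectors as $(x,y)$ with $m$ coordinates in each part, and let $G(x,y)=(x,x+y)$. Rational $M\times M$ matrices act on $E^M$ for every $\Q$-vector space $E$. A \emph{graph over $E$} is a subspace of $E^m\oplus E^m$ on which the projection to $x$ is a bijection onto $E^m$.

\begin{lemma}\label{lem:graph}
Let $H$ have rational cross gains, and let all its direct gains equal $G$.
\begin{enumerate}
\item[(i)] If $\DoF(H)=K/2$, there is an $A$-invariant graph over some $E\ne0$, possibly of infinite dimension.
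\item[(ii)] Suppose that for every $\eta>0$ there is a graph $V$ over some $\Q^n$, $n\ge1$, with $\dim(V+H_{ji}V)\le\dim V+\eta n$ for all $i\ne j$. Then $\DoF(H)=K/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), note that $V\oplus GV$ is the whole space. Let all users signal in the real span of $V$ over $n$ channel uses. At each receiver, $V$ and the interference together span at most $mn+K\eta n$ dimensions. Zero-forcing this span leaves at least $mn-K\eta n$ dimensions, all filled by the desired signal. Let $\eta\to0$.

For (i), write $X=(x,y)$. Lemma~\ref{lem:near} gives
\[
2m=D(X+GX')\le D(X+X')+D(x')=m+D(x).
\]
So $D(x)=m=D(X)$. Take independent copies $X^{(0)},X^{(1)},\dots$, and let $\mathcal V$ be the set of finite sums $U=\sum_la_lX^{(l)}$ with $a_l\in A$. By Lemma~\ref{lem:main}(ii), with $\Lambda$ the projection to $x$,
\begin{equation}\label{eq:functional}
D(U\mid x(U))=0\qquad(U\in\mathcal V).
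\end{equation}

Let $\mathcal F$ be the countable space of rational linear forms in the rows of the copies. List the elements of $\mathcal F^m$ as $f_1,f_2,\dots$, with repetitions, so that $f_l$ involves only copies of index less than $l$. Put $C_l=x^{(l)}-f_l$, and define
\[
\mathcal Z=\{f\in\mathcal F:\ D(f\mid C_1,\dots,C_l)=0\text{ for some }l\}.
\]
This is a subspace of $\mathcal F$. Let $E=\mathcal F/\mathcal Z$, and let $V$ be the image of $\mathcal V$ in $E^M$. It is $A$-invariant. Its projection to $x$ is injective by~(\ref{eq:functional}), and surjective because $x^{(l)}=f_l$ in $E^m$.

It remains to show that $E\ne0$. Since $D(C_l\mid X^{(0)},\dots,X^{(l-1)})=D(x)=m$, the chain rule gives $D(x^{(0)},C_1,\dots,C_l)\ge(l+1)m$. But $D(C_1,\dots,C_l)\le lm$. So $D(x^{(0)}\mid C_1,\dots,C_l)\ge m$ for every $l$, and some row of $x^{(0)}$ is not in $\mathcal Z$.
\end{proof}

Let $\Sigma$ be a finite set of integer polynomials in noncommuting variables $t_1,t_2,\dots$. A \emph{solution} of $\Sigma$ is a tuple $\tau=(\tau_s)$ of operators on a non-zero $\Q$-vector space with $f(\tau)=0$ for all $f\in\Sigma$. We say that $\Sigma$ has \emph{approximate solutions} if, for every $\eta>0$, there are rational $n\times n$ matrices $\tau_s$, for some $n\ge1$, with $\rank f(\tau)\le\eta n$ for all $f\in\Sigma$.

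\begin{lemma}\label{lem:encode}
Let $K\ge4$. From $\Sigma$ one can compute a fully connected integer channel $H$ with the following properties. If $\Sigma$ has approximate solutions, then $\DoF(H)=K/2$. If $\DoF(H)=K/2$, then $\Sigma$ has a solution.
\end{lemma}

\begin{proof}
Introduce a pair of coordinates $(x_s,y_s)$ for each variable. For each $f=\sum_\omega f_\omega\omega$ in $\Sigma$, introduce a coordinate $z_{f,\omega}$ for each suffix $\omega$ of a monomial of $f$, including the empty suffix $\emptyset$. Count $z_{f,\emptyset}$ as an $x$-coordinate and the other $z_{f,\omega}$ as $y$-coordinates. Add unused coordinates until the two kinds are equal in number.

Let $a_1,\dots,a_r$ be the following integer matrices. Each writes a pair of values into one pair of coordinates $(x_s,y_s)$, and zeros elsewhere.
\begin{enumerate}
\item For each variable $t_s$, write $(x_s,y_s)$ into pair $s$.
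\item For each $f$ and each suffix $t_s\omega$ of a monomial of $f$, write $(z_{f,\omega},z_{f,t_s\omega})$ into pair $s$.
\item For each $f$, write $(0,\sum_\omega f_\omega z_{f,\omega})$ into pair $1$.
\end{enumerate}

Suppose that a graph $V$ over $E\neq0$ is invariant under these matrices. By the matrices of the first kind, the elements of $V$ supported on pair $s$ form the graph of an operator $\tau_s$ on $E$. By those of the second kind, every element of $V$ has $z_{f,\omega}=\omega(\tau)z_{f,\emptyset}$. By those of the third kind, $f(\tau)z_{f,\emptyset}=0$. Since $z_{f,\emptyset}$ is arbitrary, $\tau$ is a solution.

Conversely, given matrices $\tau_s$, define a graph $V$ by $y_s=\tau_sx_s$ and $z_{f,\omega}=\omega(\tau)z_{f,\emptyset}$, with unused $y$-coordinates zero. Matrices of the first two kinds preserve $V$. A matrix of the third kind maps $V$ to a space of dimension $\rank f(\tau)$.

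To fit the $a_l$ into four users, pass to $r$ copies of the coordinate space, and put
\[
T_1=\diag(I,2I,\dots,rI),\qquad T_2=\diag(a_1+cI,\dots,a_r+cI).
\]
Here $c$ is an integer large enough to make $T_2$ invertible. Let $T_3$ shift the copies cyclically. Take $T_1,T_2,T_3$ as three of the free cross gains, all other cross gains equal to $I$, and all direct gains equal to $G$.

The algebra $A$ contains all block matrices with rational scalar blocks, and hence each $\diag(a_l,\dots,a_l)$. So an $A$-invariant graph over $E$ is a graph over $E^r$ invariant under every $a_l$, and it yields a solution. In the other direction, approximate solutions give graphs $V^r$ that satisfy the hypothesis of Lemma~\ref{lem:graph}(ii). Both assertions now follow from Lemma~\ref{lem:graph}.
\end{proof}

We finish with Kharlampovich's theorem~\cite{Kha}: \emph{there is a finitely presented solvable group with undecidable word problem.} The idea of combining this group with approximation in rank is taken from the work of K\"uhne and Yashfe on matroids~\cite{KY}.

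Present the group as a monoid, with generators $t_s$ that include the inverses and with finitely many relations $u=1$. Given a word $w$, let $\Sigma_w$ consist of the polynomials $u-1$, together with
\[
\sum_{i=1}^3t'_i\,(w-1)\,t''_i-1,
\]
where the $t'_i$ and $t''_i$ are six new variables.

If $w=1$ in the group, any solution would have $w(\tau)=I$, and the last polynomial would give $I=0$. So $\Sigma_w$ has no solution.

Suppose that $w\ne1$. The group is solvable, so it has a sequence of F\o lner sets. On such a set, of size $n$, extend left multiplication by each generator, where it stays in the set, to a permutation. Let $\tau_s$ be its matrix. Each $u(\tau)$ fixes all but $o(n)$ points, so $\rank(u(\tau)-I)=o(n)$. The permutation $w(\tau)$ moves all but $o(n)$ points and therefore has at most $(1/2+o(1))n$ cycles. Hence $\rank(w(\tau)-I)\ge n/3$ eventually. The identity matrix is then a sum of three matrices of the form $\tau'(w(\tau)-I)\tau''$. So $\Sigma_w$ has approximate solutions.

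By Lemma~\ref{lem:encode}, the channel computed from $\Sigma_w$ attains $K/2$ if and only if $w\ne1$. An algorithm as in Theorem~\ref{thm:undec} would thus solve the word problem. \qed

\begin{remark}
The equivalence in Theorem~\ref{thm:linear} also fails without its hypothesis. Take $\Sigma=\{t_1t_2-t_2t_1-1\}$. Differentiation and truncated multiplication by the variable, on polynomials of degree less than $n$, satisfy this equation up to rank one. So the resulting four-user channel attains $K/2$. A finite linear scheme for it would be an invariant graph over some $\Q^n$. That would give an exact matrix solution, which is ruled out by taking traces.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The loss that Etkin and Ordentlich found for rational scalar gains persists, outside a proper algebraic set, in every real or complex dimension once there are four users. Its cause is that a code attaining $K/2$ must be nearly invariant under the whole ring generated by the cross gains. For three users, and for completely reducible cross gains, this ring is simple enough to give an exact criterion. For four or more users it can, in general, encode a word problem.

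Three questions remain. First, we have not determined the value of $\DoF(H)$ when it is below $K/2$, and we do not claim that the gap in Theorem~\ref{thm:conj} has the best possible order. Second, the dimension $M$ is unbounded in Theorem~\ref{thm:undec}, so our proof leaves open whether the problem is decidable for each fixed $M$. Third, we do not know whether every rational channel that attains $K/2$ does so as a limit of linear schemes.

\end{document}
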